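# Nearly Optimal Sublinear Algorithms for Power Means in Every Normed Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in a normed space and a power $z\ge1$, the power mean problem asks for a center minimizing the sum of the $z$-th powers of the distances. In Euclidean space, a $(1+\varepsilon)$-approximation can be found by reading a number of points that depends only on $\varepsilon$ and $z$. Cohen-Addad, Saulpic and Schwiegelshohn [NeurIPS '21] asked whether this remains true in norms where small coresets are unavailable.

We determine the query complexity in every norm, up to a factor $1/\varepsilon$ and a polylogarithmic change in the accuracy. It is governed by the *escape time* $\tau(R)$, the number of steps after which every symmetric random walk has travelled $R$ step lengths. Every algorithm with expected approximation ratio $1+\varepsilon$ needs $\Omega(\varepsilon\cdot\tau(1/(24\varepsilon)))$ queries, and $\tau(\mathrm{polylog}/\varepsilon)$ uniform samples suffice. For unconditional and unitarily invariant norms, the logarithms do not involve the dimension. For general norms they must, and the gap of $1/\varepsilon$ cannot be closed by any parameter that is insensitive to constant distortion.

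As applications, we approximate earthmover barycenters over any $D$-point metric from $\mathrm{poly}(\varepsilon^{-1}\log D)$ samples, and we exhibit norms that have dimension-free sublinear algorithms but no dimension-free coresets.

## 1 Introduction

A good center for a large data set can often be computed from a few of its points. How many are needed depends on how distances are measured, and this dependence is understood for very few norms.

Let $X$ be a real normed space of dimension $d$, let $z\ge1$, and let $A$ be a list of $n$ points of $X$. Write

$$\mathrm{cost}(c)=\frac1n\sum_{p\in A}\|p-c\|^z,\qquad \mathrm{OPT}=\min_{c\in X}\mathrm{cost}(c).$$

A sublinear algorithm queries entries of $A$, possibly adaptively and at random, and returns a center $\hat c$. The *query complexity* $Q(\varepsilon)$ is the least number of queries with which some algorithm guarantees $\mathbb E\,\mathrm{cost}(\hat c)\le(1+\varepsilon)\mathrm{OPT}$ on every input. Section 3 relates this to guarantees that hold with a prescribed probability.

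For the Euclidean norm, Cohen-Addad, Saulpic & Schwiegelshohn (2021) proved that $\tilde O(\varepsilon^{-z-3})$ samples suffice and that $\Omega(\varepsilon^{1-z})$ are necessary. Woodruff & Yasuda (2024) closed this gap. Both upper bounds rest on coreset constructions. The former paper ends by asking about $\ell_p$ with $p>2$, as a test of whether dimension-free algorithms can exist without dimension-free coresets. Behind this lies a more general question: which property of a norm decides how many points must be read? We show that it is the speed of the slowest random walk.

**Definition 1.** A *step* is a random vector $u\not\equiv0$ that is uniform on a finite multiset of $X$ and has the same law as $-u$. For independent copies $u_1,u_2,\dots$ of $u$, let

$$\gamma(m)=\inf_u\left(\frac{\mathbb E\|u_1+\dots+u_m\|^z}{\mathbb E\|u\|^z}\right)^{1/z},\qquad \tau(R)=\min\{m\ge1:\gamma(m)\ge R\}.$$

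We call $\tau$ the *escape time* of $X$.

For example, $\tau(R)=\Theta(R^{\max(2,p,z)})$ in $\ell_p$ of large dimension, for fixed finite $p$ and $z$. Throughout, $C_z$ denotes a constant depending only on $z$. *Ideal norms*, defined in Section 1.4, include all norms invariant under sign changes of the coordinates and all orthogonally invariant matrix norms. Our main result is the following pair of bounds.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $N=\tau(1/\varepsilon)$. In every normed space,*

$$Q(\varepsilon)\le\tau\big(C_z\,\varepsilon^{-1}\log^4(dN)\big).$$

*For every ideal norm, $Q(\varepsilon)\le\tau(C_z\,\varepsilon^{-1}\log^4N)$. The algorithm uses only uniform samples.*

**Theorem 2.** *Let $0<\varepsilon\le1/24$. In every normed space,*

$$Q(\varepsilon)\ge\frac{\varepsilon}{3z}\cdot\tau\Big(\frac1{24\varepsilon}\Big).$$

These bounds hold for each norm individually. If an algorithm tailored to $X$ reaches accuracy $\varepsilon$ with $k$ queries, then ours reaches the same accuracy, up to logarithmic factors, with $O(zk/\varepsilon)$ samples. Neither the factor $1/\varepsilon$ nor the dependence on $\log d$ can be removed.

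**Theorem 3.**

1. *Let $z=2$. The planes $\ell_2^2$ and $\ell_\infty^2$ both have $\tau(R)=\Theta(R^2)$. In the first, $Q(\varepsilon)=O(\varepsilon^{-1})$. In the second, $Q(\varepsilon)=\Omega(\varepsilon^{-2})$.*
2. *For infinitely many $d$, there is a norm on $\mathbb R^d$ within a factor $3$ of the $\ell_1$ norm such that $Q(1/2)=\Omega(\log d)$ for every $z$. Its escape time is bounded independently of $d$.*

### 1.1 Techniques

A coreset argument controls all candidate centers at once, and Section 4 shows that this can be impossible with a dimension-free number of points. We instead solve the problem on random halves of the sample and average the solutions. The effect of one sample point on this average is a first-order Fourier coefficient $v_i$ of the map from half-samples to solutions. Pisier's inequality says that the signed sum $\sum_i\sigma_iv_i$ is short, up to a factor $\log d$. A walk with steps $\pm v_i$ is therefore slow, so the steps must be small.

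For ideal norms we remove $\log d$ by pruning. A contraction that nearly fixes the sample moves any center into a region dominated by the sample. We then prove a dimension-free form of Pisier's inequality for dominated functions.

For the lower bound, we hide many steps of a slow walk in the input. A center that knows them can move slightly toward all of them at once. Each point benefits from its own step and experiences the others as noise. In an arbitrary norm, we cannot estimate the damage done by this noise directly. We therefore consider inputs that already contain increasing amounts of the same noise. The total damage over all noise levels is bounded, so at some level it is smaller than the benefit.

### 1.2 Related Work

**Sublinear Algorithms for Centers:** The Euclidean mean and median were treated by Inaba et al. (1994) and Cohen et al. (2016); see also Bertolotti et al. (2025). Woodruff & Yasuda (2024) obtained the Euclidean bounds $\tilde\Theta(\varepsilon^{-2})$ for $z=1$ and $\tilde\Theta(\varepsilon^{-\max(1,z-1)})$ for $z>1$. Their regression coresets also cover $\ell_p$ with $z=p$. Carmel & Krauthgamer (2026a,b) and Carmel et al. (2026) study stable coresets, and obtain $O(\varepsilon^{-2})$ samples for the median in $\ell_p$ with $1\le p\le2$. We know of no earlier lower bound that adapts to an arbitrary norm.

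**Stochastic Optimization:** Mirror descent gives additive guarantees on bounded domains (Srebro et al. (2011)). Empirical minimizers of general convex losses can need a number of samples linear in $d$ (Feldman (2016); Carmon et al. (2023)). Averaging over subsamples is the bagging method of Breiman (1996), whose stability in Hilbert and Banach spaces was studied by Soloff et al. (2024). Leave-one-out arguments are classical (Shalev-Shwartz et al. (2010)) and have been applied to Fréchet means in Hadamard spaces (Schötz (2025)).

**Geometry of Normed Spaces:** The polynomial argument in Lemma 6 is due to Pisier (1980). Lemma 5 is a quantitative relative of the factorization theorems in Pisier (1986). The contraction in Lemma 4 is modelled on one used by Datta & Renner (2009) to smooth quantum entropies.

### 1.3 Organization

Section 2 presents the averaging routine and Section 3 the full algorithm. Section 4 treats specific norms and coresets. All proofs, including those of the lower bounds, are in the appendix.

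### 1.4 Preliminaries

Logarithms are to base 2, and $\tilde O(x)$ hides powers of $\log x$. For a random vector $Y$, let $\|Y\|_{L_z}=(\mathbb E\|Y\|^z)^{1/z}$. The $\sigma_i$ are independent uniform signs. A space has *cotype* $s\ge2$ with constant $T$ if $(\sum_i\|v_i\|^s)^{1/s}\le T\,\mathbb E\|\sum_i\sigma_iv_i\|$ for all finite families $(v_i)$. By John's theorem, every $d$-dimensional space has cotype 2 with constant $O(\sqrt d)$.

**Lemma 1.** *The function $\gamma$ is nondecreasing and satisfies $\gamma(m)\le m^{1/\max(2,z)}$. Also $\tau(RR')\le\tau(R)\tau(R')$. Cotype $s$ with constant $T$ implies $\gamma(m)\ge m^{1/\max(s,z)}/T$.*

We use two standard facts on signed sums (Ledoux & Talagrand (1991)). By Kahane's inequality, their $L_z$ and $L_2$ norms agree up to a factor $C_z$. By the contraction principle, $\|\sum\sigma_ia_iv_i\|_{L_z}\le\max_i|a_i|\cdot\|\sum\sigma_iv_i\|_{L_z}$ for real $a_i$.

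For $f:\{\pm1\}^m\to X$, define $\mathrm{Rad}f(\sigma)=\sum_i\sigma_iv_i$, where $v_i=\mathbb E[\sigma_if(\sigma)]$. The inequality of Pisier (1980) states that

$$\|\mathrm{Rad}f\|_{L_2}\le C\log(2d)\,\|f\|_{L_2}.\tag{1}$$

**Definition 2.** Let $\mathcal M$ be the algebra of real block diagonal matrices with square blocks of fixed sizes. A norm on $\mathcal M$ is *ideal* if $\|axb\|\le\|a\|_{op}\|x\|\|b\|_{op}$ for all $a,x,b\in\mathcal M$, where $\|\cdot\|_{op}$ is the spectral norm.

Blocks of size one give the unconditional norms, such as $\ell_p$, Orlicz, top-$k$ and mixed norms. A single block gives the orthogonally invariant norms. Complex matrices are handled by replacing transposes with adjoints.

For $P,P'\succeq0$ in $\mathcal M$, every ideal norm satisfies

$$\|(P+P')^{1/2}-P^{1/2}\|\le\|P'^{1/2}\|.\tag{2}$$

Ando (1988) proves this for all unitarily invariant norms. Applied to each block, his result shows that the left matrix is a convex combination of matrices $aP'^{1/2}b$ with orthogonal $a,b\in\mathcal M$, which gives (2).

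Finally, if $r\succeq0$ has pseudoinverse $r^+$, then

$$ww^T\preceq r^2\quad\Longrightarrow\quad w=rr^+w\ \text{ and }\ \|r^+w\|_{op}\le1.\tag{3}$$

## 2 Uniform Sampling and Averaging

Fix a point $q$ and an integer $m\ge2$. The routine draws $x_1,\dots,x_{m-1}$ independently and uniformly from $A$. To each set $S$ of indices it assigns a closed convex *feasible set* $\mathcal C_S\ni q$ and a point

$$c_S\in\operatorname*{argmin}_{c\in\mathcal C_S}\sum_{i\in S}\|x_i-c\|^z,\qquad c_\emptyset=q.$$

Both may depend on the sample only through the list $(x_i)_{i\in S}$. The output $\hat c$ is the average of $c_S$ over all $S\subseteq[m-1]$.

**Theorem 4.** *Suppose all feasible sets equal a fixed set $\mathcal C$. Then for every $c\in\mathcal C$,*

$$\big(\mathbb E\,\mathrm{cost}(\hat c)\big)^{1/z}\le\mathrm{cost}(c)^{1/z}+C_z\frac{\log(2d)\log(2m)}{\gamma(m)}\,\mathrm{cost}(q)^{1/z}.$$

*Here $d$ and $\gamma$ may be taken to be those of the linear span of $\mathcal C-q$.*

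For the analysis, draw one more point $x_m$. Identify $\sigma\in\{\pm1\}^m$ with $S=\{i:\sigma_i=1\}$, and put

$$f(\sigma)=c_S-q,\qquad v_i=\mathbb E_\sigma[\sigma_if(\sigma)],\qquad \rho=\Big(\frac1m\sum_{i\le m}\|x_i-q\|^z\Big)^{1/z}.$$

The first lemma reduces the error to the size of the $v_i$.

**Lemma 2.** *Let $c\in X$ and $\eta\ge0$. Suppose that, for every sample, each $\mathcal C_S$ contains a point $c'$ with $\|x_i-c'\|\le\|x_i-c\|+\eta$ for all $i\in S$. Then*

$$\big(\mathbb E\,\mathrm{cost}(\hat c)\big)^{1/z}\le\mathrm{cost}(c)^{1/z}+\eta+2\Big(\mathbb E\,\frac1m\sum_i\|v_i\|^z\Big)^{1/z}.$$

The second brings in the random walk.

**Lemma 3.** *For every fixed sample, $\|f\|_{L_{2z}}\le10\rho$ and*

$$\Big(\frac1m\sum_i\|v_i\|^z\Big)^{1/z}\le C_z\frac{\log(2m)}{\gamma(m)}\,\|\mathrm{Rad}f\|_{L_z}.$$

## 3 Sublinear Algorithm and Analysis

---
**Algorithm 1** Power Means by Averaging Half-Samples

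1. Sample $q,x_1,\dots,x_{m-1}$ independently and uniformly from $A$.
2. For a general norm, set $\mathcal C_S=X$. For an ideal norm, set
$$\mathcal C_S=\Big\{c:(c-q)(c-q)^T\preceq m^2\sum_{i\in S}(x_i-q)(x_i-q)^T\Big\}.$$
3. Compute the points $c_S$ of Section 2 and return their average.

---

**Pruning Lemmas** The sets in Step 2 are convex and contain $q$. The following lemma shows that restricting to them is nearly free.

**Lemma 4.** *Consider an ideal norm, $y_1,\dots,y_k,c\in\mathcal M$ and $K>0$. There is $c'\in\mathcal M$ such that $c'c'^T\preceq K^2\sum_iy_iy_i^T$ and $\|y_i-c'\|\le\|y_i-c\|+\|c\|/K$ for all $i$.*

For a random matrix $b$, define

$$\nu(b)=\max\big(\|\mathbb E\,bb^T\|_{op},\ \|\mathbb E\,b^Tb\|_{op}\big)^{1/2}.$$

The dimension enters (1) through a comparison with a Euclidean norm. The next lemma replaces that comparison.

**Lemma 5.** *Consider an ideal norm with $\gamma(m)\ge8$, and let $\alpha=1/(z\log(2m))$. Let $r\in\mathcal M$, and let $b$ be uniform on a finite multiset of $\mathcal M$, with $\|b\|_{op}\le1$. Then*

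$$\|rb\|_{L_z}\le(m+1)\,\nu(b)^\alpha\,\|r\|.$$

**Lemma 6.** *Consider an ideal norm with $\gamma(m)\ge8$. Let $r\succeq0$ be in $\mathcal M$, and let $f:\{\pm1\}^m\to\mathcal M$ satisfy $ff^T\preceq r^2$ everywhere. Then*

$$\|\mathrm{Rad}f\|_{L_z}\le C_z\log^2(2m)\big(\|f\|_{L_z}+m^{-2}\|r\|\big).$$

Together with Section 2, these give the guarantee from which Theorem 1 follows.

**Theorem 5.** *If $\gamma(m)\ge8$, then Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{cost}(\hat c)\le\Big(1+C_z\frac{\Lambda\log(2m)}{\gamma(m)}\Big)^z\,\mathrm{OPT},$$

*where $\Lambda=\log(2d)$ for a general norm and $\Lambda=\log^2(2m)$ for an ideal norm.*

It is enough to average over $O_z(d/\varepsilon^2)$ random sets $S$ (Appendix D). The algorithm then solves that many convex programs, each on at most $m$ points.

**Probability Amplification** Let $Q_\delta(\varepsilon)$ be the number of queries needed for a $(1+\varepsilon)$-approximation with probability $1-\delta$. Markov's inequality gives $Q_{1/5}(5\varepsilon)\le Q(\varepsilon)$. More generally, the two kinds of guarantee can be converted into each other.

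**Lemma 7.** *For $\varepsilon\le1/10$ and $\delta\le1/5$,*

$$Q_\delta(8\varepsilon)\le C_z\big(Q(\varepsilon)+\varepsilon^{-\max(2,z)}\big)\log\tfrac1\delta,$$

$$Q(4\varepsilon)\le C_z\,Q_{1/5}(\varepsilon)\log\tfrac1\varepsilon+\tilde O_z\big(\varepsilon^{-\max(2,z)}\big).$$

Since $\tau(R)\ge R^{\max(2,z)}$, Theorem 1 holds with probability $1-\delta$ at the price of a factor $C_z\log(1/\delta)$. Theorem 2 carries over to success probability $4/5$, with a logarithmic loss, whenever its bound dominates the additive term.

## 4 Specific Norms and Coresets

To apply the theorems, one only has to estimate the speed of random walks.

**Corollary 1.** *Fix $z\ge1$.*

1. *A family of ideal norms has dimension-free query complexity for every $\varepsilon$ if and only if $\tau(2)$ is bounded over the family. In that case $Q(\varepsilon)\le\mathrm{poly}(1/\varepsilon)$. For a family of arbitrary norms, bounded $\tau(2)$ gives $Q(\varepsilon)\le\mathrm{poly}(\varepsilon^{-1}\log d)$.*
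2. *Fix $1\le p<\infty$ and let $s=\max(2,p,z)$. In $\ell_p$ and in the Schatten $p$-norm, $Q(\varepsilon)=\tilde O(\varepsilon^{-s})$ in all dimensions, and $Q(\varepsilon)=\Omega(\varepsilon^{1-s})$ in large dimension.*
3. *Let $z\le2$. In the spectral norm on $D\times D$ matrices, $Q(\varepsilon)=\tilde O(D\varepsilon^{-2})$. For $\varepsilon\le1/(C\log D)$, we have $Q(\varepsilon)=\Omega(D/(\varepsilon\log D))$.*
4. *Let the inputs and the center be probability distributions on an arbitrary $D$-point metric, compared in earthmover distance. Then $\tilde O\big((\varepsilon^{-1}\log^2D)^{\max(2,z)}\big)$ samples suffice, whatever the aspect ratio of the metric.*

Item 2 answers the question about $\ell_p$. It also separates sublinear algorithms from coresets. Following Cohen-Addad et al. (2021), a *strong $\varepsilon$-coreset* is a weighted subset of $A$ whose cost, plus a fixed constant, is within $1\pm\varepsilon$ of $\mathrm{cost}(c)$ for every $c$.

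**Lemma 8.** *For every $p\ne2$ and every $z$, there is $\varepsilon>0$ such that strong $\varepsilon$-coresets in the Schatten $p$-norm on $D\times D$ matrices need $\Omega(\log D)$ points.*

## 5 Conclusion and Future Work

The escape time determines the query complexity of power means in every norm, up to a factor $1/\varepsilon$ and logarithmic changes in accuracy. Two questions remain. The first is where a given norm lies inside this window. The second is which non-ideal norms with bounded $\tau(2)$ avoid the dependence on $\log d$. By Theorem 3, both answers must depend on features that a constant distortion can destroy.

## A Properties of the Escape Time

We repeatedly use a consequence of Jensen's inequality: adding an independent symmetric vector cannot decrease an $L_z$ norm.

*Proof of Lemma 1.* The observation above gives monotonicity. A sum of $m$ independent copies of a step is again a step. Hence $\gamma(mm')\ge\gamma(m)\gamma(m')$, and $\tau$ is submultiplicative.

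Let $v$ be a unit vector. For $z\le2$, the step $\pm v$ gives $\gamma(m)\le\sqrt m$. For $z>2$, take a step equal to $\pm v$ with rational probability $\beta$ and to $0$ otherwise. Then $\mathbb E\|\sum_{i\le m}u_i\|^z=m\beta+O_{m,z}(\beta^2)$, and letting $\beta\to0$ gives $\gamma(m)\le m^{1/z}$.

Finally, let $s'=\max(s,z)$. Cotype and the power mean inequality give

$$T\,\mathbb E_\sigma\Big\|\sum_i\sigma_iu_i\Big\|\ge\Big(\sum_i\|u_i\|^{s'}\Big)^{1/s'}\ge m^{1/s'}\Big(\frac1m\sum_i\|u_i\|^z\Big)^{1/z}.$$

Take $L_z$ norms and use that $\sum\sigma_iu_i$ has the law of $\sum u_i$. ∎

## B Uniform Sampling and Averaging

*Proof of Lemma 2.* Let $\bar c=\mathbb E_\sigma c_S$, so that $\mathbb E_\sigma[c_S\mid\sigma_i=\pm1]=\bar c\pm v_i$. The point $\bar c-v_i$ is the output of the routine on $(x_j)_{j\ne i}$, and it is independent of $x_i$. Therefore

$$\mathbb E\,\mathrm{cost}(\hat c)=\mathbb E\,\frac1m\sum_i\|x_i-(\bar c-v_i)\|^z.$$

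On the other hand, Jensen's inequality and the optimality of $c_S$ give

$$\frac1m\sum_i\|x_i-(\bar c+v_i)\|^z\le\frac2m\,\mathbb E_\sigma\sum_{i\in S}\|x_i-c_S\|^z\le\frac1m\sum_i\big(\|x_i-c\|+\eta\big)^z.$$

The centers in the two displays differ by $2v_i$. Minkowski's inequality, over the sample and a uniform index $i$, finishes the proof. ∎

*Proof of Lemma 3.* Let $S\ne\emptyset$. Since $q$ is feasible, the triangle inequality gives

$$\|c_S-q\|\le2\Big(\frac1{|S|}\sum_{i\in S}\|x_i-q\|^z\Big)^{1/z}\le2\rho\,(m/|S|)^{1/z}.$$

For $k\ge1$ we have $k^{-2}\le\frac6{(k+1)(k+2)}$. Moreover $\mathbb E\frac1{(|S|+1)(|S|+2)}\le\frac4{(m+1)(m+2)}$. Hence $\mathbb E\|f\|^{2z}\le24(2\rho)^{2z}$, which proves the first claim.

For the second, we may assume some $v_i\ne0$. Let $u$ be uniform on the $2m$ vectors $\pm v_i$. The sum of $m$ copies of $u$ is $\sum_i\xi_iv_i$, where $|\xi_i|$ is at most the number $n_i$ of times that index $i$ is drawn. The law of $\xi$ is invariant under sign changes of its coordinates. By the contraction principle,

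$$\gamma(m)\|u\|_{L_z}\le\Big\|\sum_i\xi_iv_i\Big\|_{L_z}\le\big\|\max_in_i\big\|_{L_z}\cdot\|\mathrm{Rad}f\|_{L_z}.$$

Since $\mathbb Ee^{n_i}\le e^{e-1}<6$, we have $\Pr[\max_in_i\ge t]\le6me^{-t}$. Thus $\|\max_in_i\|_{L_z}\le C_z\log(2m)$. ∎

*Proof of Theorem 4.* The function $f$ takes values in the span of $\mathcal C-q$. Kahane's inequality, (1) and Lemma 3 give $\|\mathrm{Rad}f\|_{L_z}\le C_z\log(2d)\rho$. Combine this with the second part of Lemma 3 and with Lemma 2 for $\eta=0$, noting that $\mathbb E\rho^z=\mathrm{cost}(q)$. ∎

## C Pruning Lemmas

*Proof of Lemma 4.* Put

$$r=\Big(\sum_iy_iy_i^T\Big)^{1/2},\qquad\tilde r=(r^2+K^{-2}cc^T)^{1/2},\qquad G=r\tilde r^+,\qquad c'=Gc.$$

By (3), the matrices $G^T$, $\tilde r^+y_i$ and $\tilde r^+c/K$ have spectral norm at most one, and $y_i=\tilde r\tilde r^+y_i$. From $c'=r(\tilde r^+c)$ we get $c'c'^T\preceq K^2r^2$. Furthermore,

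$$y_i-c'=G(y_i-c)+(\tilde r-r)\,\tilde r^+y_i.$$

The first term has norm at most $\|y_i-c\|$. By (2) and the polar decomposition, the second has norm at most $\|\tilde r-r\|\le\|(cc^T)^{1/2}\|/K=\|c\|/K$. ∎

*Proof of Lemma 5.* We first record three properties of $\nu$.

- It satisfies the triangle inequality, because $\|\mathbb E\,bb^T\|_{op}^{1/2}$ is the supremum, over Euclidean unit vectors $\xi$, of the Euclidean $L_2$ norm of $b^T\xi$.
- It does not increase on passing to a submatrix.
- For independent $a,b$ we have $\nu(ab)\le\nu(a)\nu(b)$. Indeed $\mathbb E[abb^Ta^T]\preceq\nu(b)^2\,\mathbb E[aa^T]$, and likewise for the transposed product.

Normalize $\|r\|=1$. Let $\pi(t)$ be the supremum of $\|rb\|_{L_z}$ over all $b$ as in the statement with $\nu(b)\le t$. Clearly $\pi(t)\le1$. If the matrices have size $D$, then $\mathbb E\|b\|_{op}^2\le\mathbb E\operatorname{tr}bb^T\le Dt^2$, so $\pi(t)\le(Dt^2)^{1/\max(2,z)}$. Since $\alpha\le2/\max(2,z)$, the quantity

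$$M=\sup_{t>0}\pi(t)/t^\alpha$$

is finite. We must show $M\le m+1$.

Take $b$ with $\nu(b)\le t$. Multiplying by an independent sign, we may assume that its law is symmetric. Let $b_1,\dots,b_m$ be independent copies, and form the orthogonal matrices

$$U_j=\begin{pmatrix}(I-b_jb_j^T)^{1/2}&b_j\\-b_j^T&(I-b_j^Tb_j)^{1/2}\end{pmatrix},\qquad P_j=U_1\cdots U_j,\qquad P_0=I.$$

Both products of $U_j-I$ with its transpose equal $2I-U_j-U_j^T$. Since $1-\sqrt{1-x}\le x$ on $[0,1]$, this matrix is at most $2\operatorname{diag}(b_jb_j^T,b_j^Tb_j)$. Hence $\nu(U_j-I)\le\sqrt2t$.

Telescoping $P_j-P_{j-1}=P_{j-1}(U_j-I)$ gives $\nu(P_j-I)\le\sqrt2jt$, as well as

$$\sum_j(U_j-I)=(P_m-I)-\sum_j(P_{j-1}-I)(U_j-I).$$

The factors in each term of the last sum are independent, so that sum has $\nu$ at most $\sum_j2(j-1)t^2\le m^2t^2$. Taking upper right corners, we obtain $\sum_jb_j=B-W$ with $B,W\in\mathcal M$ and

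$$\|B\|_{op}\le1,\qquad\nu(B)\le2mt,\qquad\|W\|_{op}\le m+1,\qquad\nu(W)\le m^2t^2.$$

Unless $rb\equiv0$, the vector $rb$ is a step. So $8\|rb\|_{L_z}\le\|rB\|_{L_z}+\|rW\|_{L_z}$. As $(2m)^\alpha\le2$, this yields

$$\pi(t)\le\tfrac18\big(\pi(2mt)+(m+1)\pi(mt^2)\big)\le\tfrac14Mt^\alpha\big(1+(m+1)t^\alpha\big).$$

If $(m+1)t^\alpha\le1$, then $\pi(t)/t^\alpha\le M/2$. Otherwise $\pi(t)/t^\alpha\le m+1$, because $\pi(t)\le1$. Thus $M\le\max(M/2,m+1)$, and so $M\le m+1$. ∎

*Proof of Lemma 6.* Let $\ell=\lceil4z\log^2(2m)\rceil$. By Bernstein's inequality, every polynomial $h$ of degree at most $\ell$ satisfies $|h'(0)|\le2\ell\max_{|t|\le1/2}|h(t)|$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2\ell$, such that $\int h\,d\mu=h'(0)$ for all these $h$.

Let $T_t$ multiply the degree $k$ part of a function on $\{\pm1\}^m$ by $t^k$. For $|t|\le1$ this is convolution with a probability measure, so it contracts $L_z$ and $L_\infty$ norms in any normed space. Define

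$$\Delta=\int T_t\,d\mu(t)-\mathrm{Rad}.$$

The operator $\Delta$ annihilates degrees up to $\ell$. It multiplies each higher degree by a number of absolute value at most $\ell2^{-\ell}$.

By (3), $f=ra$ for a function $a$ with values in $\mathcal M$ and $\|a\|_{op}\le1$. Then $\|\Delta a\|_{op}\le2\ell+m$ everywhere. Parseval's identity gives

$$\mathbb E(\Delta a)(\Delta a)^T\preceq(\ell2^{-\ell})^2\,\mathbb E\,aa^T,$$

and likewise for the transposed product. So $b=\Delta a/(2\ell+m)$ satisfies $\|b\|_{op}\le1$ and $\nu(b)\le2^{-\ell}$. Since $2^{-\ell\alpha}\le(2m)^{-4}$, Lemma 5 gives

$$\|\Delta f\|_{L_z}\le(2\ell+m)(m+1)(2m)^{-4}\|r\|\le\ell m^{-2}\|r\|.$$

Therefore $\|\mathrm{Rad}f\|_{L_z}\le2\ell\|f\|_{L_z}+\ell m^{-2}\|r\|$. ∎

## D Proof of Theorem 1

*Proof of Theorem 5.* Let $c^*$ be optimal. By the triangle inequality, a uniform point $q$ satisfies $\mathbb E\,\mathrm{cost}(q)\le2^z\mathrm{OPT}$. For a general norm, apply Theorem 4 conditionally on $q$, and then Minkowski's inequality over $q$.

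For an ideal norm, again condition on $q$. Lemma 4, translated by $q$ and with $K=m$, verifies the hypothesis of Lemma 2 for $c^*$ with

$$\eta=\|c^*-q\|/m\le2\,\mathrm{cost}(q)^{1/z}/\gamma(m).$$

Write $y_i=x_i-q$ and $r_0=(\sum_{i\le m}y_iy_i^T)^{1/2}$. Since $r_0=\sum_iy_i(r_0^+y_i)^T$, (3) gives $\|r_0\|\le\sum_i\|y_i\|\le m\rho$. The feasible sets ensure $ff^T\preceq(mr_0)^2$. Lemmas 6 and 3 now give

$$\|\mathrm{Rad}f\|_{L_z}\le C_z\log^2(2m)\,\rho.$$

Apply the second part of Lemma 3, then Lemma 2, and average over $q$ as before. ∎

*Proof of Theorem 1.* Let $H=\log(dN)$ for a general norm and $H=\log N$ for an ideal norm. As $N\ge2$, we have $H\ge1$. Set $L=C'H^4$ with $C'\ge8$, and $m=\tau(L/\varepsilon)$.

Since $\tau(2)\le N$, Lemma 1 gives $m\le N^{1+\lceil\log L\rceil}$. Hence $\log(2m)\le(3+\log L)H$. The error term in Theorem 5 is therefore at most

$$C_z\,\varepsilon\,\frac{(3+\log C'+4\log H)^3}{C'H}.$$

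If $C'$ is large enough in terms of $z$, this is at most $\varepsilon/(2z)$ for all $H\ge1$. Finally, $(1+\varepsilon/(2z))^z\le1+\varepsilon$. ∎

To justify the remark on running time, replace $\hat c$ by the average of $c_S$ over $B$ independent uniform sets. By John's theorem, the norm is within a factor $\sqrt d$ of a Euclidean norm. Symmetrization and Kahane's inequality in that norm, together with the first part of Lemma 3, bound the $L_z$ norm of the change by $C_z\sqrt{d/B}\,\mathrm{OPT}^{1/z}$. So $B=O_z(d/\varepsilon^2)$ suffices.

## E Probability Amplification

*Proof of Lemma 7.* For the first bound, run the algorithm $k=O(\log(1/\delta))$ times. With probability $1-\delta/2$, some output costs at most $(1+2\varepsilon)\mathrm{OPT}$.

Consider two outputs $c,c'$ and a uniform point $x\in A$. Put $h=\|x-c\|^z-\|x-c'\|^z$ and $\Sigma=\mathrm{cost}(c)+\mathrm{cost}(c')$. Then

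$$|h|\le z\|c-c'\|\max(\|x-c\|,\|x-c'\|)^{z-1},\qquad\|c-c'\|\le2\Sigma^{1/z}.$$

Define $s\in(1,2]$ by $1-1/s=1/\max(2,z)$. Since $s(z-1)\le z$, we get $\|h\|_{L_s}\le2z\Sigma$.

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum\xi_j|^s\le2\sum\mathbb E|\xi_j|^s$ for independent centered $\xi_j$. Hence the mean of $C_z\varepsilon^{-\max(2,z)}$ samples of $h$ is within $\varepsilon\Sigma$ of $\mathbb Eh$ with probability $3/4$. Medians of $O(\log(k/\delta))$ such means achieve this accuracy for all pairs simultaneously, with probability $1-\delta/2$.

These estimates define a tournament in which the winner of each match costs at most $\frac{1+\varepsilon}{1-\varepsilon}$ times the loser. Return a candidate with the most wins. It reaches every other candidate by a path of length at most two. Its approximation ratio is thus at most $(1+2\varepsilon)\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2\le1+8\varepsilon$.

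For the second bound, run the algorithm $k=\lceil z+\log(1/\varepsilon)\rceil$ times and draw a fresh uniform point $q$. Let $\mathcal C$ be the affine hull of $q$ and the outputs. Then

$$\mathbb E\min_{c\in\mathcal C}\mathrm{cost}(c)\le(1+\varepsilon)\mathrm{OPT}+5^{-k}2^z\,\mathrm{OPT}\le(1+2\varepsilon)\mathrm{OPT}.$$

The span of $\mathcal C-q$ has dimension at most $k$, so it satisfies $\gamma(m)=\Omega(m^{1/\max(2,z)}/\sqrt k)$. Apply Theorem 4 with $\tilde O_z(\varepsilon^{-\max(2,z)})$ fresh samples, and then Minkowski's inequality over $q$ and $\mathcal C$. The expected ratio is at most $(1+2\varepsilon)(1+\varepsilon)\le1+4\varepsilon$. ∎

## F Lower Bounds

*Proof of Theorem 2.* Suppose an algorithm achieves expected ratio $1+\varepsilon$ with $m$ queries. Necessarily $m\ge1$. Put

$$\theta=3\varepsilon,\qquad R=\frac1{24\varepsilon},\qquad N=\tau(R)-1.$$

If $N=0$ there is nothing to prove. Otherwise $\gamma(N)<R$. So there is a step $u$ with $\|u\|_{L_z}=1$ such that the sum $Y_j$ of $j$ independent copies satisfies

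$$\|\theta Y_j\|_{L_z}\le\theta R=\tfrac18\qquad\text{for all }j\le N.\tag{4}$$

*The instances.* Draw $8m$ independent hidden steps $u_1,\dots,u_{8m}$. Let $J=\lfloor N/(7m)\rfloor$. For $0\le l\le J$, the input $A_l$ has one entry

$$u_i+\theta Y_{7ml}(\omega)$$

for each $i\le8m$ and each of the finitely many equally likely outcomes $\omega$ of a separate walk. Define

$$F_l(c)=\frac1{8m}\sum_{i\le m}\mathbb E_Y\|u_i+\theta Y_{7ml}-c\|^z+\frac78\,\mathbb E_{u,Y}\|u+\theta Y_{7ml}-c\|^z.$$

This is the expected cost of $c$ on $A_l$, given $u_1,\dots,u_m$. Let

$$G_l=\mathbb E\min_cF_l(c),\qquad H_l=\mathbb E\|u+\theta Y_{7ml}\|^z.$$

The origin is an optimal center for a symmetric distribution, so $G_l\ge\frac78H_l$. Choosing $c=0$ shows $G_l\le H_l$. Together with (4),

$$\tfrac78H_l\le G_l\le H_l,\qquad1\le H_l\le(9/8)^z.\tag{5}$$

*The cost of the algorithm.* A query reveals at most one hidden step. Reveal further steps at the end, until exactly $m$ are known. However the queries are chosen, the revealed steps are independent copies of $u$. Given the transcript, so are the unrevealed ones. The expected cost on $A_l$ is therefore at least $G_l$, and so

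$$G_l\le(1+\varepsilon)\,\mathbb E\,\mathrm{OPT}(A_l).\tag{6}$$

*The cost of the optimum.* Let $l<J$. Let $c^0$ minimize $F_{l+1}$, chosen as a function of $u_1,\dots,u_m$ alone. On $A_l$, use the center

$$c=(1-\theta)c^0+\theta\sum_{j>m}u_j.$$

We estimate the cost of the entries with index $i$ in two cases. In both, $Y'$ denotes a walk of length $7m(l+1)$ that is independent of $u_1,\dots,u_m$ and $u_i$.

If $i\le m$, the $7m$ steps $-u_j$ in $-c$ extend the walk. The difference between the entry and $c$ then has the law of

$$u_i+\theta Y'-(1-\theta)c^0=(1-\theta)(u_i+\theta Y'-c^0)+\theta\,(u_i+\theta Y').$$

If $i>m$, one of these steps is $-u_i$. The difference is $(1-\theta)(u_i-c^0)+\theta Y''$, where $Y''$ is an independent walk of length $7m(l+1)-1$. Adding one more independent step can only increase the expected cost, and it gives

$$(1-\theta)(u_i-c^0)+\theta Y'=(1-\theta)(u_i+\theta Y'-c^0)+\theta\,(\theta Y').$$

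Apply the convexity of $\|\cdot\|^z$ to both identities and average over $i$. The terms with weight $1-\theta$ add up to $G_{l+1}$. By (4) and (5),

$$\begin{aligned}\mathbb E\,\mathrm{OPT}(A_l)&\le(1-\theta)G_{l+1}+\theta\big(\tfrac18H_{l+1}+\tfrac78\cdot8^{-z}\big)\\&\le(1-\theta)G_{l+1}+\tfrac\theta4H_{l+1}\le\big(1-\tfrac57\theta\big)G_{l+1}.\end{aligned}\tag{7}$$

*Conclusion.* By (6) and (7), for every $l<J$,

$$G_l\le(1+\varepsilon)\big(1-\tfrac{15}7\varepsilon\big)G_{l+1}\le e^{-\varepsilon}G_{l+1}.$$

With (5), this gives $e^{\varepsilon J}\le\frac87(9/8)^z\le e^{z/3}$. Hence

$$\tau(R)=N+1\le7m(J+1)\le7m\Big(\frac z{3\varepsilon}+1\Big)\le\frac{3zm}\varepsilon.\qquad∎$$

*Proof of Theorem 3.* The claims on escape times follow from Lemma 1, since all these spaces have cotype 2 with an absolute constant.

*Part 1.* In the Euclidean plane, the mean of $m$ samples has expected cost $(1+1/m)\mathrm{OPT}$.

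In $\ell_\infty^2$, take $n\ge3$ odd and $t=n^{-1/2}$. Split $n-1$ points evenly between $(t,0)$ and $(-t,0)$. Add the point $(0,\sigma)$ for a random sign $\sigma$, and shuffle the list. The center $(0,\sigma t)$ shows that

$$\mathrm{OPT}\le V:=\tfrac{n-1}nt^2+\tfrac1n(1-t)^2\le2t^2.$$

With at most $n/2$ queries, the special point is missed with probability at least $1/2$. On that event, the output is independent of $\sigma$. By symmetry, its expected cost is then at least $\frac{n-1}nt^2+\frac1n\ge V+t^3$. The expected ratio is therefore at least $1+t/4$. For small $\varepsilon$, take $n$ to be the largest odd integer below $1/(16\varepsilon^2)$.

*Part 2.* Given $m$, let $M=100m$ and $U=[100M]$. Use one coordinate for each $a\in U$ and one for each $M$-element set $S\subseteq U$, so that $\log d=O(m)$. Define

$$g_a(v)=v_a+\sum_{S\ni a}v_S,\qquad\|v\|=\max\Big(\tfrac13\|v\|_1,\ \max_a|g_a(v)|\Big).$$

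Then $\frac13\|v\|_1\le\|v\|\le\|v\|_1$. The input lists the points $2e_a$, $a\in S$, in random order, for a uniformly random $S$. All of them are at distance $1$ from $e_S$, so $\mathrm{OPT}\le1$.

Let $c$ be the output after $m$ queries. If $\|c\|_1\ge8$, all distances are at least $2$. Otherwise $\sum_a|g_a(c)|\le M\|c\|_1\le8M$. Given the transcript, each unread entry is $2e_a$ with $a$ uniform among at least $50M$ elements. Its expected distance to $c$ is at least

$$2-\mathbb E|g_a(c)|\ge2-8/50.$$

At least 99% of the entries are unread. By Jensen's inequality, the expected cost is at least $0.99\cdot1.84^z>3/2$. ∎

## G Specific Norms and Coresets

*Proof of Corollary 1.*

1. Theorem 2 with $\varepsilon=1/48$ gives $\tau(2)\le144z\,Q(1/48)$. Conversely, $\tau(R)\le\tau(2)^{\lceil\log R\rceil}$ is polynomial in $R$ when $\tau(2)$ is bounded, and Theorem 1 applies.

2. These ideal norms have cotype $\max(2,p)$ with a constant independent of the dimension (Tomczak-Jaegermann (1974)). Lemma 1 and Theorem 5 give the upper bound. For the lower bound, take a step uniform on the signed coordinate vectors, placed on the diagonal in the matrix case. As the dimension grows, the $L_z$ norm of its $m$-step walk tends to $m^{1/p}$. With Lemma 1, this gives $\tau(R)\ge R^s$ in large dimension. Now apply Theorem 2.

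3. The spectral norm is within a factor $\sqrt D$ of the Frobenius norm, so it has cotype 2 with constant $O(\sqrt D)$. This gives the upper bound. For the diagonal step of item 2, Bernstein's tail bound and a union bound show that the $m$-step walk has $L_2$ norm $O(\sqrt{(m/D)\log D}+\log D)$. So $\tau(R)=\Omega(DR^2/\log D)$ once $R$ exceeds a large multiple of $\log D$, and Theorem 2 applies.

4. The earthmover distance is induced by a norm on the $(D-1)$-dimensional space of signed measures of total mass zero. This space embeds linearly into $\ell_1$ with distortion $O(\log D)$ (Charikar (2002); Fakcharoenphol et al. (2004)). Hence $\gamma(m)=\Omega(m^{1/\max(2,z)}/\log D)$. Apply Theorem 4 with a uniform input point $q$ and with $\mathcal C$ the set of probability distributions. ∎

*Proof of Lemma 8.* Padding with zeros, we may assume $D=2^{k+1}$. On $(\mathbb R^2)^{\otimes(k+1)}$, with factors numbered $0,\dots,k$, let $Z_i$ act on factor $i$ as $\operatorname{diag}(1,-1)$. Let $F_i$ swap the two coordinates of factor $i$. The input is $Z_1,\dots,Z_k$. For $S\subseteq[k]$, consider the center $w_S=F_0\prod_{i\in S}F_i$. Scale the norm so that $\|I\|=1$.

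If $i\in S$, then $Z_i$ and $w_S$ anticommute, so $(Z_i-w_S)^2=2I$. Their distance is $a=2^{1/2}$.

If $i\notin S$, they commute and their product has trace zero. Half of the singular values of $Z_i-w_S$ then equal $2$, and the others vanish. Their distance is $b=2^{1-1/p}\ne a$.

Suppose a coreset uses at most $k/2$ points, and let $S$ index the remaining ones. The coreset assigns the same value to $w_\emptyset$ and $w_S$. Their true costs are at most $2^z$ and differ by at least $|a^z-b^z|/2$. This is impossible when $\varepsilon<|a^z-b^z|/2^{z+2}$. ∎
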